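# Tight Parallel Time Bounds for Statistical Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of $k$ features or experiments gives a constant-factor approximation for weakly submodular objectives, but it takes $k$ sequential steps. Known algorithms with logarithmically many rounds lose a polynomial factor in $k$ on correlated data. We determine the trade-off between parallel time and approximation for two explicit problems: least-squares selection of feature groups, and Bayesian A-optimal design with vector-valued experiments. With polynomial work, ratio $\Omega(k^{-\nu})$ is attainable in parallel time $\tilde O(k^\mu)$ if and only if $3\mu+\nu\ge1$.

The algorithm is unconditional. The lower bound assumes that small-space computations have no general polynomial parallel speedup. It applies to algorithms with full access to the data, and it holds for submodularity ratios arbitrarily close to one. For single features and scalar experiments, we place the time exponent of constant-factor approximation between $1/4$ and $1/3$. The same construction gives a $d^{1/4-\epsilon}$ lower bound for approximate $\ell_\infty$ regression in $d$ variables.

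## 1 Introduction

Feature selection and experimental design ask for $k$ of $n$ candidates that best explain a response or most reduce posterior variance. Both objectives are weakly submodular under standard conditions [DK11, BBKT17, EKDN18]. In regression, for example, greedy has ratio $1-e^{-\lambda_{\min}}$, where $\lambda_{\min}$ is the smallest $2k$-sparse eigenvalue of the correlation matrix. Qian and Singer [QS19] asked whether guarantees of this kind can be obtained quickly in parallel.

**Known parallel guarantees vanish on correlated data.** Qian and Singer introduced differential submodularity and gave ratio $1-e^{-(\lambda_{\min}/\lambda_{\max})^4}-\epsilon$ in logarithmically many rounds. Quinzan et al. [QKH+23] reduced the power from four to two. Taking the $k$ best singletons gives $\lambda_{\min}/\lambda_{\max}$ [DK11].

Unlike the greedy guarantee, all of these depend on the largest sparse eigenvalue. If all pairs of features have correlation $0.4$, as in the synthetic model of [QS19], the three bounds are $O(k^{-4})$, $O(k^{-2})$ and $O(k^{-1})$. The greedy bound is $1-e^{-0.6}$.

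**Oracle lower bounds do not settle the question.** Lower bounds on adaptivity hide the objective behind an oracle [Nem94, BS18, LLV20]. A regression algorithm sees the whole data matrix, and can invert it or form its tensor powers in polylogarithmic time. To limit such an algorithm, we must show that the explicit problem contains a long sequential computation.

### 1.1 Sequential work

Greedy runs in polynomial time, so an unconditional lower bound would separate P from NC. We use the following assumption.

**Hypothesis S.** *For every $\epsilon>0$ there are arbitrarily large constants $C$ with the following property. Some language decidable in time $O(m^C)$ and space $O(m)$ on inputs of length $m$ has no circuits of depth $O(m^{(1-\epsilon)C})$ and size $2^{O(m^{2/3})}$.*

The usual candidate for such a language is a bit of a long iteration of a cryptographic hash function on $m$ bits. For a random oracle, such iterations provably cannot be shortened by parallel queries [MMV13]. Hypothesis S is a worst-case, subexponential version of the assumptions behind non-parallelizing languages [BGJ+16] and iterated sequential functions [BBBF18]. Any exponent above $1/2$ could replace $2/3$.

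### 1.2 Main results

A candidate is a group of features or an experiment with a vector of measurements. A regression instance is *$\gamma$-conditioned* if its Gram matrix has smallest eigenvalue at least $\gamma$ after each group is orthonormalized. Section 2 gives the full definitions.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\mu,\nu\ge0$. The following hold both for $\gamma$-conditioned feature selection and for Bayesian A-optimal design.*

*(a) If $3\mu+\nu\ge1$, there is an algorithm with ratio $\Omega(k^{-\nu})$, parallel time $\tilde O(k^\mu)$ and polynomial work.*

*(b) If $3\mu+\nu<1$ and Hypothesis S holds, there is no such algorithm. This remains true for objectives that are $\gamma$-weakly submodular.*

Thus a constant ratio takes parallel time $k^{1/3\pm o(1)}$, up to logarithmic factors. In polylogarithmic time, no algorithm improves polynomially on the ratio $\Omega(1/k)$ of the best single candidate. As $\gamma\to1$, greedy's guarantee on the same instances tends to $1-1/e$.

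In the *scalar case*, each candidate is one feature or one measurement. Part (a) still applies, and we prove polynomial lower bounds.

**Theorem 2.** *Consider the scalar case of either problem in Theorem 1, restricted to $\gamma$-weakly submodular objectives.*

*(a) Under Hypothesis S, no polynomial-work algorithm has ratio $\Omega(k^{-\nu})$ and parallel time $\tilde O(k^\mu)$ with $4\mu+\frac32\nu<1$.*

*(b) Assume only that some language in P has no circuits of depth $O(m^{\epsilon_0})$, for some $\epsilon_0>0$. Then for every $c$ there is $\epsilon>0$ such that no algorithm, whatever its work, has ratio $k^{-\epsilon}$ and parallel time $O(k^\epsilon\log^cN)$ on inputs of length $N$.*

**Conceptual overview.** The dependence of [QS19] on the largest eigenvalue reflects a real obstacle. Weak submodularity, even with ratio near one, permits a polynomial speedup over greedy but not an exponential one. The exponent $1/3$ is familiar from algorithms that reweight least-squares problems [CKM+11, CMMP13, EV19]. Theorem 1 shows that for group selection it is the exponent of the problem itself.

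We do not close the gap between $1/4$ and $1/3$ in the scalar case. The hard instances are large, with $\log N$ a small power of $k$, and those for Theorem 1 use large groups. The hard design instances use an anisotropic prior, whereas [QS19] consider an isotropic one.

**Technical overview.** Least squares has no inequalities with which to simulate gates, and coefficients may have either sign. We encode each state of a reversible computation as a unit vector, so that distinct states are nearly orthogonal. A candidate is a difference between encodings before and after one step. An accepting computation gives a telescoping sum equal to the response. A rejecting computation gives a vector that correlates with the response and is nearly orthogonal to every candidate.

One candidate per state would make the instance as large as the state space, and the reduction would be useless. For groups, we split the memory into words, compress each word, and take a tensor product. A group fixes the few words touched by a gate and carries the other words linearly. Each step then uses a single group, which gives the exact exponent. For scalar candidates, we restrict a low-degree encoding of the memory to curves.

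**Paper organization.** Section 2 defines the problems. Section 3 proves the lower bounds, and Section 4 gives the algorithm. Appendix A discusses earlier lower bounds and the ideas we borrow. Appendix B contains the remaining proofs.

## 2 Preliminaries

Norms and inner products are Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. The candidates are rational matrices $\mathbf X_1,\dots,\mathbf X_n$ with a common number of rows. We maximize $f(S)$ subject to $|S|\le k$, and denote the optimum by $\mathtt{OPT}$. An algorithm has ratio $\rho$ if $\mathbb Ef(S)\ge\rho\,\mathtt{OPT}$.

**Weak submodularity.** Write $f_S(A)=f(S\cup A)-f(S)$. A monotone $f$ is $\gamma$-weakly submodular if $\sum_{a\in A}f_S(a)\ge\gamma f_S(A)$ for all $S$ and $A$. Greedy then has ratio $1-e^{-\gamma}$ [DK11].

**Feature selection.** For a unit response $\mathbf y$, let $f_{\tt reg}(S)$ be the squared norm of its projection onto the columns of the groups in $S$. The instance is $\gamma$-conditioned if
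$$\Big\|\sum_a\mathbf z_a\Big\|^2\ge\gamma\sum_a\|\mathbf z_a\|^2\qquad\text{for all }\mathbf z_a\in\operatorname{range}(\mathbf X_a).$$
In that case $f_{\tt reg}$ is $\gamma$-weakly submodular (Appendix B.1).

**Bayesian A-optimal design.** A parameter $\vartheta$ has prior $\mathcal N(0,\mathbf\Sigma)$, specified by $\mathbf\Sigma^{1/2}$. Experiment $a$ returns $\mathbf X_a^\top\vartheta$ plus standard Gaussian noise. We assume that each experiment has signal-to-noise ratio $\|\mathbf\Sigma^{1/2}\mathbf X_a\|_{\rm op}\le1$. Experiments may be repeated, so $S$ is a multiset, and
$$f_{\tt A}(S)=\operatorname{Tr}\mathbf\Sigma-\operatorname{Tr}\Big(\mathbf\Sigma^{-1}+\sum_{a\in S}\mathbf X_a\mathbf X_a^\top\Big)^{-1}.$$

**A common ridge objective.** For matrices $\mathbf Y,\mathbf Z_1,\dots,\mathbf Z_n$ and weights $\mathbf w\ge0$, define
$$\mathbf M(\mathbf w)=\mathbf I+\sum_aw_a\mathbf Z_a\mathbf Z_a^\top,\qquad F(\mathbf w)=\langle\mathbf Y,(\mathbf I-\mathbf M(\mathbf w)^{-1})\mathbf Y\rangle .$$
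The ridge regression identity states that
$$\|\mathbf Y\|^2-F(\mathbf w)=\min_{\mathbf B}\ \Big\|\mathbf Y-\sum_a\mathbf Z_a\mathbf B_a\Big\|^2+\sum_a\frac{\|\mathbf B_a\|^2}{w_a},\tag{1}$$
where $\mathbf B_a=0$ if $w_a=0$. The minimizer has residual $\mathbf R=\mathbf M(\mathbf w)^{-1}\mathbf Y$ and coefficients $\mathbf B_a=w_a\mathbf Z_a^\top\mathbf R$. The function $F$ is concave, and $F(0)=0$.

For a multiset $S$, we write $F(S)$ for the value when each occurrence has weight one. Taking $\mathbf Y=\mathbf\Sigma^{1/2}$ and $\mathbf Z_a=\mathbf\Sigma^{1/2}\mathbf X_a$ gives $F(S)=f_{\tt A}(S)$.

**Parallel time.** Parallel time and work are the depth and size of a Boolean circuit of fan-in two. Circuits may be randomized, and our lower bounds allow them to be nonuniform. The model captures the PRAM up to polylogarithmic factors in time [SV84]. The notation $\tilde O$ hides a fixed power of $\log N$, where $N$ is the input length. Rational matrix inversion takes time $\tilde O(1)$ and polynomial work [BCP83].

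**Reversible programs.** A $(W,T)$-program has $W\ge3$ one-bit registers, each initialized to a constant or to a bit of the input $x\in\{0,1\}^m$. It applies $T-1$ Toffoli gates $s_c\leftarrow s_c\oplus s_as_b$, with $a,b,c$ distinct. It passes through states $s^0,\dots,s^{T-1}$ and accepts if register 1 ends with value 1.

**Lemma 3** (Bennett [Ben89]; see Appendix B.2). *For every $\epsilon>0$, a language decidable in time $O(m^C)$ and space $O(m)$ has programs with $W=O(m\log m)$ and $T=\Theta(m^{C(1+\epsilon)+1})$.*

## 3 Feature Selection and A-Optimal Design Encode Sequential Computation

We first turn a program into a linear system that either has a sparse solution or has a certificate that all its solutions are large.

**Definition 4.** A *$(j,\eta)$-chain* for a $(W,T)$-program is a matrix $\mathbf A$ with row blocks $0,\dots,T-1$, whose columns are divided into groups $\mathbf A_g$ with $\|\mathbf A_g\|_{\rm op}\le2$. For every input $x$ there must be unit vectors $\mathbf u_0,\dots,\mathbf u_{T-1}$, with concatenation $\boldsymbol\tau$, such that:

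1. If $x$ is accepted, then $\mathbf{Ab}=(\mathbf u_0,0,\dots,0)$ for some $\mathbf b$ supported on $Tj$ groups with $\|\mathbf b\|^2=T$.
2. If $x$ is rejected, then $\|\mathbf A_g^\top\boldsymbol\tau\|\le\eta/\sqrt j$ for every group $g$.

The matrix depends only on the program. The parameter $j$ counts the groups used per step.

**Theorem 5.** *Take a $(W,T)$-program, and let $q\ge W^2$ be a power of four.*

*(a) For $D=\lceil W^{1/2}\rceil$, there is a $(1,D/q)$-chain.*

*(b) For fixed $\ell\ge2$ and $D=\lceil W^{1/\ell}\rceil$, there is a $(q^{\ell-1},8\ell D/q)$-chain with at most $Tq^{\ell+1}$ rows in which every group is one column.*

*Both chains are rational, with description length $T^2q^{O(D)}$. Each entry of $\mathbf u_0$ is computable from $x$ in depth $O(\log m)$.*

*Proof of (a).* Pad the memory and split it into $D$ words $s_{(1)},\dots,s_{(D)}$ of $D$ bits each. View a word $z$ as a polynomial over $\mathbb F_q$ of degree less than $D$, and set
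$$\phi(z)=q^{-1/2}\sum_{r\in\mathbb F_q}\mathbf e_{r,z(r)}\in\mathbb R^{q^2}.$$
These are unit vectors, and $\langle\phi(z),\phi(z')\rangle\in[0,D/q]$ for $z\ne z'$. Define
$$\mathbf u_i=\phi(s^i_{(1)})\otimes\cdots\otimes\phi(s^i_{(D)}).$$

For $1\le i<T$, let $J$ be the set of at most three words touched by gate $i$. The gate acts as a permutation $\pi$ of the assignments to $J$. For an assignment $g$, let $\mathbf E_g$ be the isometry that takes a tensor on the positions outside $J$ and inserts $\phi(g_h)$ at each position $h\in J$. Group $(i,g)$ consists of $\mathbf E_g$ in row block $i-1$ and $-\mathbf E_{\pi(g)}$ in row block $i$.

For $i=T$, let $J$ consist of the word containing register 1. Include only the assignments $g$ in which this register is 1. Group $(T,g)$ consists of $\mathbf E_g$ in row block $T-1$. Every group has operator norm at most $\sqrt2$.

Fix an input. At step $i$, let $g_i$ be the restriction of $s^{i-1}$ to $J$, and let $\boldsymbol\xi_i=\bigotimes_{h\notin J}\phi(s^{i-1}_{(h)})$. The gate does not change the words outside $J$. Hence
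$$\mathbf E_{g_i}\boldsymbol\xi_i=\mathbf u_{i-1},\qquad\text{and}\qquad\mathbf E_{\pi(g_i)}\boldsymbol\xi_i=\mathbf u_i\quad\text{for }i<T.$$
If the input is accepted, all $T$ groups $(i,g_i)$ exist. Give them the unit coefficient vectors $\boldsymbol\xi_i$. The sum telescopes to $(\mathbf u_0,0,\dots,0)$.

For the second property, take $i<T$ and any $g$. Then $\mathbf A_{i,g}^\top\boldsymbol\tau=(c-c')\boldsymbol\xi_i$, where
$$c=\prod_{h\in J}\langle\phi(g_h),\phi(s^{i-1}_{(h)})\rangle,\qquad c'=\prod_{h\in J}\langle\phi(\pi(g)_h),\phi(s^i_{(h)})\rangle.$$
If $g=g_i$, then $c=c'=1$. Otherwise $\pi(g)\ne\pi(g_i)$, so both numbers lie in $[0,D/q]$. If the input is rejected, every group at step $T$ has $g\ne g_T$, and the same bound holds there.

There are $Tq^{2D}$ rows and at most $T2^{3D}$ groups, each with at most $q^{2D}$ columns.

*Proof of (b).* Place the registers at distinct points $p_1,\dots,p_W$ of a grid $I^\ell\subseteq\mathbb F_q^\ell$ with $|I|=D$. Lagrange interpolation gives polynomials $\chi_a$ of total degree at most $\ell D$ with $\chi_a(p_b)=\mathbb 1[a=b]$.

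A random linear form takes equal values at two given points with probability $1/q$. Since $q\ge W^2$, some form separates all $W$ points. After a linear change of coordinates, we may assume that their first coordinates $z_1,\dots,z_W$ are distinct.

Choose $U\subseteq\mathbb F_q\setminus\{z_1,\dots,z_W\}$ of size $q/4$, and put $j=q^{\ell-1}$. Index each row block by pairs $(p,v)$ with $p\in U\times\mathbb F_q^{\ell-1}$ and $v\in\mathbb F_q$. Define
$$H_i=\sum_as^i_a\chi_a,\qquad\mathbf u_i=(j|U|)^{-1/2}\sum_p\mathbf e_{p,H_i(p)}.$$

Suppose that gate $i$ is $s_c\leftarrow s_c\oplus s_as_b$. For $i=T$, take $a=1$ and $b=2$. Let $\Lambda$ be the affine map with $\Lambda(z_a)=p_a$ and $\Lambda(z_b)=p_b$. Consider the curves
$$\Gamma_w(z)=\Lambda(z)+(z-z_a)(z-z_b)\,(0,w),\qquad w\in\mathbb F_q^{\ell-1}.$$
Each passes through $p_a$ and $p_b$, and its first coordinate is $z$. The sets $\Gamma_w(U)$ therefore partition $U\times\mathbb F_q^{\ell-1}$.

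For a univariate polynomial $g$ of degree at most $2\ell D$, define
$$\boldsymbol\psi_{w,g}=|U|^{-1/2}\sum_{z\in U}\mathbf e_{\Gamma_w(z),g(z)},\qquad\pi_w(g)=g+g(z_a)g(z_b)\,(\chi_c\circ\Gamma_w).$$
The polynomial $\chi_c\circ\Gamma_w$ vanishes at $z_a$ and $z_b$, and the characteristic is two. Thus $\pi_w$ is an involution, and it maps $H_{i-1}\circ\Gamma_w$ to $H_i\circ\Gamma_w$.

For $i<T$, column $(i,w,g)$ has $\boldsymbol\psi_{w,g}$ in block $i-1$ and $-\boldsymbol\psi_{w,\pi_w(g)}$ in block $i$. For $i=T$, it has only the first part, and it is included only if $g(z_1)=1$.

On an accepted input, give coefficient $j^{-1/2}$ to each of the $Tj$ columns $(i,w,H_{i-1}\circ\Gamma_w)$. By the partition property, step $i$ contributes $\mathbf u_{i-1}$ to block $i-1$ and, if $i<T$, contributes $-\mathbf u_i$ to block $i$. The sum telescopes.

For the second property, $\sqrt j\,\langle\boldsymbol\psi_{w,g},\mathbf u_{i-1}\rangle$ is the fraction of $U$ on which $g$ agrees with $H_{i-1}\circ\Gamma_w$. It equals 1 if the two polynomials coincide, and otherwise lies in $[0,8\ell D/q]$. The same holds for $\pi_w(g)$ and $H_i\circ\Gamma_w$. Since $\pi_w$ is a bijection, one pair coincides exactly when the other does. On a rejected input, no column at step $T$ has $g=H_{T-1}\circ\Gamma_w$. This proves the bound. There are at most $Tq^{\ell+2\ell D}$ columns.

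In both constructions, the square roots are rational because $q$ is a power of four. Each entry of $\mathbf u_0$ is a fixed number times the indicator that $x$ solves a system of affine equations over $\mathbb F_2$. This can be tested in depth $O(\log m)$. ∎

### 3.1 Gap instances for statistical subset selection

Fix $\delta\le1/2$ such that $1/\delta$ is an integer and $1-\delta^2\ge\gamma$.

**Lemma 6.** *Let $G\ge1$ be an integer, and take a $(j,\eta)$-chain with $\eta\le\delta/(TG)$. For each input $x$ there are a $\gamma$-conditioned feature selection instance and a design instance, with budget*
$$k\le16\,\delta^{-4}\,T^3G^2j,$$
*whose objectives are $\gamma$-weakly submodular and at most 2. If $x$ is accepted, then $\mathtt{OPT}\ge1-\delta^2$. If $x$ is rejected, then $\mathtt{OPT}\le3/G^2$. The candidates have as many columns as the groups of the chain.*

*Proof.* Write $\mathbf A^0$ for row block 0 and $\mathbf A^1$ for the other rows. Set
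$$L=G\lceil\sqrt T\rceil,\qquad\sigma=\frac{\delta}{2L},\qquad h=\frac{T}{\sigma^2\delta^2},\qquad k=Tjh.$$
The budget satisfies the stated bound. For every group $g$ and $i\in[h]$, let
$$\mathbf Z_{g,i}=\sigma\begin{pmatrix}\mathbf A^0_g\\ L\mathbf A^1_g\end{pmatrix},$$
so that $\|\mathbf Z_{g,i}\|_{\rm op}\le\delta$. Let $F$ be the ridge objective with $\mathbf Y=\mathbf y_0=(\mathbf u_0,0)$.

If $x$ is accepted, select all $h$ copies of the groups in the support of $\mathbf b$. Give each copy the coefficient $\mathbf b_g/(\sigma h)$. The residual in (1) is zero, and the penalty is $T/(\sigma^2h)=\delta^2$. Hence $F(S)\ge1-\delta^2$.

Suppose that $x$ is rejected. Take a multiset of at most $k$ candidates with coefficients $\mathbf B$. Let $\mathbf v_g$ be $\sigma$ times the sum of the coefficients of the copies of $g$. By Cauchy–Schwarz,
$$|\langle\boldsymbol\tau,\mathbf{Av}\rangle|\le\frac{\eta}{\sqrt j}\,\sigma\sqrt k\,\|\mathbf B\|=\frac{\eta T}{\delta}\|\mathbf B\|\le\frac{\|\mathbf B\|}{G}.$$
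Since $\|\boldsymbol\tau\|^2=T$, this gives
$$\langle\mathbf u_0,\mathbf A^0\mathbf v\rangle\le\|\mathbf B\|/G+\sqrt T\,\|\mathbf A^1\mathbf v\|.$$
Expanding (1) and dropping the term $-\|\mathbf A^0\mathbf v\|^2$, we obtain
$$F(S)\le\max_{\mathbf B}\Big(2\langle\mathbf u_0,\mathbf A^0\mathbf v\rangle-L^2\|\mathbf A^1\mathbf v\|^2-\|\mathbf B\|^2\Big)\le\frac1{G^2}+\frac T{L^2}\le\frac2{G^2}.$$

*Feature selection.* Form $\mathbf X_a$ by stacking $\mathbf Z_a$ on an identity matrix that occupies new rows private to $a$. Let $\mathbf y=(\mathbf y_0,0)$. The least-squares problem is exactly (1), so $f_{\tt reg}(S)=F(S)$. For all coefficients,
$$\Big\|\sum_a\mathbf X_a\mathbf B_a\Big\|^2\ge\sum_a\|\mathbf B_a\|^2\ge\frac{1}{1+\delta^2}\sum_a\|\mathbf X_a\mathbf B_a\|^2.$$
Thus the instance is $\gamma$-conditioned.

*Design.* Let $d$ be the dimension of $\mathbf y_0$, and put
$$\mathbf\Sigma^{1/2}=\mathbf y_0\mathbf y_0^\top+\frac{1}{Gd}(\mathbf I-\mathbf y_0\mathbf y_0^\top),\qquad\mathbf X_a=\mathbf\Sigma^{-1/2}\mathbf Z_a.$$
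Then $F(S)\le f_{\tt A}(S)\le F(S)+1/G^2$. Expanding the trace in an eigenbasis of $\mathbf\Sigma$ writes $f_{\tt A}$ as a nonnegative combination of ridge objectives with unit responses. Each is the objective of a $\gamma$-conditioned regression instance as above, with repetitions treated as further copies. So $f_{\tt A}$ is $\gamma$-weakly submodular. ∎

**Lemma 7.** *Apply Lemma 6 to a chain from Theorem 5. Suppose that an algorithm has ratio at least $16/G^2$ and parallel time $t$ on the resulting instances, which have length $N$. Then the program's output has a deterministic circuit of depth $t+\log^{O(1)}N$. Its size is polynomial in $N$ and the algorithm's work.*

*Proof.* Hard-wire the chain, compute $\mathbf u_0$, and form the instance. Run the algorithm, and accept if it returns a feasible $S$ with $f(S)>3/G^2$. The test requires only rational linear algebra.

A rejected input is never accepted. On an accepted input, $\mathbb Ef(S)\ge12/G^2$ and $f\le2$, so the test succeeds with probability at least $1/G^2$. With $mG^2$ parallel repetitions, the failure probability is at most $e^{-m}<2^{-m}$. Some fixed choice of the random bits therefore works for all inputs. ∎

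In the regression instances, only the response depends on $x$. The lower bounds therefore allow arbitrary preprocessing of the features into advice of polynomial size.

### 3.2 The lower bounds

*Proof of Theorems 1(b) and 2(a).* Let $(p_1,p_2)=(3,1)$ for groups and $(p_1,p_2)=(4,3/2)$ for the scalar case. Suppose that a polynomial-work algorithm has ratio $\Omega(k^{-\nu})$ and time $O(k^\mu\log^cN)$, where $p_1\mu+p_2\nu<1$. Increase $c$ to cover the overhead in Lemma 7.

Choose $\mu'>\mu$ and $\nu'>\nu$ with $p_1\mu'+p_2\nu'=1$. Then choose $\epsilon>0$ with
$$(1+\epsilon)\mu/\mu'<1-\epsilon.\tag{2}$$
Take a language from Hypothesis S with $C$ sufficiently large, and its programs from Lemma 3. Put
$$\kappa=T^{1/\mu'},\qquad G=\lceil\kappa^{\nu'/2}\rceil,\qquad D=\lceil\sqrt W\rceil.$$
Let $q$ be the least power of four that is at least $16DTG/\delta$. For large $m$ we have $q\ge W^2$.

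Use Theorem 5(a) for groups, and Theorem 5(b) with $\ell=2$ for the scalar case. Both give $\eta\le\delta/(TG)$. Lemma 6 gives $k=O(T^3G^2)$ in the first case and $k=O(DT^4G^3)$ in the second. In either case,
$$k=O(m\kappa),\qquad\log N=O(\sqrt m\,\log^{3/2}m).$$

The algorithm's ratio is $\Omega(m^{-1}\kappa^{-\nu})$. If $C(\nu'-\nu)>\mu'$, this exceeds $16/G^2$ for large $m$. Lemma 7 then gives circuits for the language of size $2^{o(m^{2/3})}$ and depth
$$O\big(m^{c+1}T^{\mu/\mu'}\big)=O\big(m^{\,c+2+C(1+\epsilon)\mu/\mu'}\big).$$
By (2), this is $O(m^{(1-\epsilon)C})$ for large $C$, contrary to Hypothesis S. ∎

Theorem 2(b) is proved in Appendix B.3. The scalar chain also gives a lower bound for a convex problem with no cardinality constraint.

**Corollary 8.** *Assume Hypothesis S, and let $\mu,\nu\ge0$ satisfy $4\mu+3\nu<1$. No polynomial-work algorithm finds an $O(d^\nu)$-approximate minimizer of $\|\mathbf{Xz}-\mathbf y\|_\infty$ over $\mathbf z\in\mathbb R^d$, with constant probability, in parallel time $\tilde O(d^\mu)$.*

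The proof is in Appendix B.4. For comparison, a constant-factor approximation can be computed with $\tilde O(d^{1/3})$ linear system solves [JLS22].

## 4 The Algorithm

For design, take $\mathbf Y$ and $\mathbf Z_a$ as in Section 2. For feature selection, take $\mathbf Y=\mathbf y$, and let $\mathbf Z_a$ be an orthonormal basis of group $a$. In both cases $\|\mathbf Z_a\|_{\rm op}\le1$, and $f(S)\ge F(S)$ by (1). At weights $\mathbf w$, the *score* of candidate $a$ is
$$g_a=\|\mathbf Z_a^\top\mathbf R\|^2,\qquad\text{where }\mathbf R=\mathbf M(\mathbf w)^{-1}\mathbf Y.$$

> **Algorithm 1** (integer $t\ge1$, threshold $\theta>0$)
>
> 1. Set $K\leftarrow\min\{k,t^3\}$, and set $w_a\leftarrow1/n$ for all $a$.
> 2. While $F(\mathbf w)<\theta K/2$, compute all scores and take one of two steps.
>    - *Boost.* If some $g_a\ge t^2\theta$, add 1 to one such weight $w_a$.
>    - *Double.* Otherwise, double every $w_a$ with $g_a\ge\theta$.
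> 3. Make $k$ independent draws. Each gives $a$ with probability $w_a/(4k)$, and nothing with the remaining probability. Return the candidates drawn.

**Algorithm overview.** The loop adapts the width-reduction method of [CKM+11, CMMP13], with increasing weights as in [EV19]. A very large score allows a large gain in $F$. When there is none, a noticeable part of the optimal solution has its weights doubled. The last step is Maurey's sampling argument [Pis81].

**Algorithm analysis.** Taking $t=\lceil k^{\min\{\mu,1/3\}}\rceil$ in the next theorem proves Theorem 1(a).

**Theorem 9.** *For either problem and any integer $1\le t\le k$, ratio $\Omega(\gamma\min\{1,t^3/k\})$ is attainable with $O(t\log(nk))$ rounds of matrix inversion and polynomial work.*

*Proof.* Let $v=\mathtt{OPT}>0$, and first suppose that
$$\frac{\gamma v}{32k}<\theta\le\frac{\gamma v}{16k}.$$
For an optimal solution $O$, there is $\mathbf Y^*=\sum_{o\in O}\mathbf Z_o\mathbf B^*_o$ with
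$$\|\mathbf Y^*\|^2\le\langle\mathbf Y,\mathbf Y^*\rangle=v,\qquad\sum_{o\in O}\|\mathbf B_o^*\|^2\le v/\gamma.\tag{3}$$
In regression, take the projection of $\mathbf y$ onto the groups in $O$, and use conditioning. In design, take the minimizer of (1) for $O$. There the bounds follow from $(1-1/\lambda)^2\le1-1/\lambda$ and $(\lambda-1)/\lambda^2\le1-1/\lambda$ for $\lambda\ge1$.

*Gain per step.* Suppose we double the weights in a set $H$. Keeping the old coefficients in (1) shows that $F$ rises by at least $\frac12\sum_{a\in H}w_ag_a$.

Suppose we boost $a$. Add $\mathbf\Delta=\frac12\mathbf Z_a^\top\mathbf R$ to its coefficient. The squared residual falls by at least $3g_a/4$. The penalty rises by at most $g_a/4$, because
$$\frac{\|\mathbf B_a+\mathbf\Delta\|^2}{w_a+1}\le\frac{\|\mathbf B_a\|^2}{w_a}+\|\mathbf\Delta\|^2.$$
So $F$ rises by at least $g_a/2\ge t^2\theta/2$, and there are at most $t$ boosts.

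Both steps gain at least $\theta/2$ per unit of added weight. Hence $\|\mathbf w\|_1<K+1$ before every step, and $\|\mathbf w\|_1\le4K$ throughout. In particular, the probabilities in Step 3 are valid.

*Number of doubling steps.* Inside the loop, $\|\mathbf Y-\mathbf R\|^2\le F(\mathbf w)\le v/4$. By (3), $\langle\mathbf R,\mathbf Y^*\rangle\ge v/2$. Let $p$ be the distribution on $O$ proportional to $\|\mathbf B^*_o\|$. Then
$$\frac v2\le\sum_{o\in O}\sqrt{g_o}\,\|\mathbf B_o^*\|\le\sqrt{kv/\gamma}\ \ \mathbb E_{o\sim p}\sqrt{g_o},$$
and so $\mathbb E_{o\sim p}\sqrt{g_o}\ge2\sqrt\theta$.

In a doubling step, all scores are below $t^2\theta$. Therefore $\mathbb E_{o\sim p}\sqrt{g_o}\le\sqrt\theta+p(H)\,t\sqrt\theta$, which gives $p(H)\ge1/t$. Each weight is doubled at most $\log_2(4Kn)$ times. There are thus at most $t\log_2(4Kn)$ doubling steps.

*Rounding.* Put $\mathbf w'=\mathbf w/8$, with residual $\mathbf R'$ and scores $g'_a$. Give each draw of $a$ the coefficient $\frac12\mathbf Z_a^\top\mathbf R'$. The resulting fit has mean
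$$\sum_aw'_a\mathbf Z_a\mathbf Z_a^\top\mathbf R'=\mathbf Y-\mathbf R'$$
and total variance at most $\frac12\sum_aw'_ag'_a$. The expected sum of squared coefficient norms is $\frac12\sum_aw'_ag'_a$. By (1),
$$\|\mathbf Y\|^2-\mathbb EF(S)\le\|\mathbf R'\|^2+\sum_aw'_ag'_a=\|\mathbf Y\|^2-F(\mathbf w').$$
Concavity now gives
$$\mathbb Ef(S)\ge F(\mathbf w')\ge\frac{F(\mathbf w)}8\ge\frac{\gamma K}{512\,k}\,v.$$

*Implementation.* Let $g^*=\max_a\|\mathbf Z_a^\top\mathbf Y\|^2$. The best singleton and (3) give $g^*/2\le v\le kg^*/\gamma$. A valid threshold is therefore among the values $2^{-i}g^*$ with $0\le i\le\log_2(64k/\gamma)$. Try them in parallel, stop each run at the iteration bound, and round the weights with the largest $F$.

The weights are multiples of $1/n$ and are at most $4k$. The computation uses only $\mathbf Y$ and the rational matrices $\mathbf Z_a\mathbf Z_a^\top$, so all numbers have polynomial length. Rejection sampling implements Step 3 with fair bits at a further constant loss. ∎

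## A Relationship to Other Lower Bounds

The hardness results for sparse regression in [ZWJ14, FKT15, LMW26] concern what is possible in polynomial time. Our instances are easy in that sense, since greedy approximates them within a constant. The difficulty is in the number of sequential steps.

Approximating general linear programs is P-hard [Ser91]. The closest predecessor of our reduction is the work of Kalai, Raz and Regev [KRR16]. They use no-signaling proofs to show that approximating linear programs remains hard for small space when the polyhedron is fixed. Their programs use nonnegativity constraints. A chain must also exclude signed combinations, and its parameters must be controlled closely enough to determine an exponent.

Several ingredients of Theorem 5 are borrowed. The vectors $\phi(z)$ are the fingerprints of [BCWW01] for a Reed–Solomon code, and are also columns of DeVore's matrices [DeV07]. The row blocks follow the Feynman–Kitaev clock construction [KSV02]. Checking a step of a computation on a low-degree restriction of its state is standard in interactive proofs [GKR08].

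## B Missing Proofs

### B.1 Conditioning implies weak submodularity

This is the group version of a bound in [DK11]. Let $\mathbf r$ be the residual after fitting $S$, and let $\mathbf P_a$ be the projector onto group $a$. Write the projection of $\mathbf r$ onto the groups in $S\cup A$ as $\mathbf z=\sum_a\mathbf z_a$, with $\mathbf z_a$ in the range of group $a$. Since $\mathbf r$ is orthogonal to the groups in $S$,
$$f_S(A)=\|\mathbf z\|^2=\sum_{a\in A}\langle\mathbf P_a\mathbf r,\mathbf z_a\rangle\le\Big(\sum_{a\in A}\|\mathbf P_a\mathbf r\|^2\Big)^{1/2}\frac{\|\mathbf z\|}{\sqrt\gamma}.$$
The claim follows from $f_S(a)\ge\|\mathbf P_a\mathbf r\|^2$. ∎

### B.2 Proof of Lemma 3

Bennett's pebbling strategy [Ben89] simulates $r^h$ steps by $(2r-1)^h$ moves while storing $O(rh)$ configurations. Each move adds the successor of one stored configuration, bitwise modulo two, to another storage slot.

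A configuration has $O(m)$ bits, and its successor has a circuit of size $O(m)$. Computing, copying and uncomputing this circuit implements a move with $O(m)$ Toffoli gates and $O(m)$ reusable registers. Choose a constant $r$ with $2r-1\le r^{1+\epsilon}$, and the least $h$ for which $r^h$ covers the running time. Pad with dummy gates to reach the stated length. ∎

### B.3 Proof of Theorem 2(b)

The language has circuits of size $m^C$ for some $C$. Using fresh registers for each gate gives programs with $W,T=O(m^C)$. Increase $c$ to cover the overhead in Lemma 7, and fix $\ell\ge2$ with $cC/\ell<\epsilon_0/2$.

Let $G=m$, and let $q$ be the least power of four that is at least $\max\{W^2,8\ell DTG/\delta\}$. Theorem 5(b) and Lemma 6 give scalar instances with $\log N=O(m^{C/\ell}\log m)$ and $k\le m^{C'}$, for some constant $C'$.

Choose $\epsilon$ with $\epsilon C'<\min\{1,\epsilon_0/2\}$. Then $k^{-\epsilon}\ge16/G^2$ for large $m$. By Lemma 7, the supposed algorithm gives circuits of depth $O(m^{\epsilon_0})$ for the language, a contradiction. ∎

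### B.4 Proof of Corollary 8

Take the chain of Theorem 5(b) with $\ell=2$, and let $q$ be the least power of four that is at least $16DTG$. Consider
$$\min_{\mathbf z}\ \|(\mathbf A^0)^\top\mathbf u_0+(\mathbf A^1)^\top\mathbf z\|_\infty.$$
This problem has $d=O(D^3T^4G^3)$ variables.

If the input is rejected, $\mathbf z=(\mathbf u_1,\dots,\mathbf u_{T-1})$ has value at most $\eta/\sqrt j\le1/(GT\sqrt j)$. If the input is accepted, every $\mathbf z$ satisfies $\langle(\mathbf u_0,\mathbf z),\mathbf{Ab}\rangle=1$. Since $\|\mathbf b\|_1\le T\sqrt j$, every $\mathbf z$ then has value at least $1/(T\sqrt j)$. An approximation factor below $G$ distinguishes the two cases, and the random bits can be fixed as in Lemma 7.

Choose $\mu'>\mu$ and $\nu'>\nu$ with $4\mu'+3\nu'=1$. Take $\epsilon$, the language and its programs as in Section 3.2. Put $\kappa=T^{1/\mu'}$ and $G=\lceil\kappa^{\nu'}\rceil$, so that $d=O(m^2\kappa)$. For large $C$ we have $d^\nu=o(G)$. The resulting circuits have size $2^{o(m^{2/3})}$ and depth $O(m^{c+2}T^{\mu/\mu'})$, where $c$ does not depend on $C$. By (2), this contradicts Hypothesis S. ∎
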